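# What a Matched Dataset Is Worth: A Square-Root Law for Implicitly Guided Design, and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided design methods usually learn to predict a property before trying to improve it. PropEn (Tagasovska et al., 2024) skips the predictor and trains on pairs of similar designs, on the premise that $n$ measurements contain up to order $n^2$ such pairs. We determine what these pairs are worth. For a landscape with $M$ regions and a model class of log-size $D$, PropEn follows the gradient nearly as well as the best model in its class from order $\sqrt{DM}$ samples. In the worst case no method can use fewer, and a predictor needs order $M$.

We then turn to discrete designs, drop uniform sampling, and ask for edits that are both valid and better, assuming nothing about the property. Suppose that sampling probabilities lie in $[1/M,\kappa/M]$, that $n=M^a$, and that $D$ grows subpolynomially. Away from the jumps, the largest fraction of the optimal success rate that a learner can guarantee is exactly
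$$\tanh^2\!\Big(\Big\lfloor \frac{a}{1-a}\Big\rfloor\operatorname{artanh}\frac1{\sqrt\kappa}\Big).$$
PropEn attains the first step of this staircase, and a reweighting of its objective attains every step. If the imbalance only obeys a tail bound $e^{-t^\beta}$, near-optimal design from polynomially fewer than $M$ samples is possible exactly when $\beta\ge 1/2$.

## 1 Introduction

An engineer refining a wing and a biologist maturing an antibody have the same task: given a design that works, find a nearby one that works better. Measurements are expensive, so the number that a learning method needs often decides whether it can be used. The usual approach, *explicit guidance*, fits a discriminator to the property and lets it steer a generative model. This is costly on a rugged landscape, because the discriminator needs data from every region in which it is to be trusted.

Tagasovska, Gligorijević, Cho and Loukas [1] proposed *implicit guidance* as an alternative. Their method, PropEn, pairs each design with nearby better designs and trains a network to map the former to the latter. They show that, with unlimited and locally uniform data, the learned displacement points along the gradient.

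Their case for the method, however, concerns small datasets, and it rests on two unproved claims. The first is that matching turns $n$ examples into order $n^2$ useful ones. The second is that this permits improvement where a discriminator would fail. Neither is obvious. The pairs are computed from the same $n$ measurements, and standard bounds for pairwise training [2] credit them with an effective sample size of order $n$.

We prove both claims and find where they stop holding. Predicting the property of a new design requires a sample near *that design*. Learning a rule for improving designs only requires some samples to be near *each other*. With $M$ regions, the first takes about $M$ samples and the second, by the birthday effect, about $\sqrt M$.

The difficulty is that such coincidences favor over-represented designs. When $n\ll M$, individual design probabilities cannot be estimated, so this bias cannot be corrected in the usual way. Our main theorem gives its exact cost.

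We make four contributions:

- We prove a finite-sample gradient guarantee for PropEn with sample complexity $\sqrt{DM}$, and show that it is optimal (Section 2.1).
- We separate implicit from explicit guidance. On the same instances, prediction needs order $M$ samples, and training through per-example averages needs nearly as many (Section 2.1).
- We find the exact optimal approximation ratio for in-distribution improvement under uneven sampling, and a reweighted matching objective that attains it (Section 2.2).
- We identify the tail behavior at which the polynomial saving disappears (Section 2.3).

## 2 The value of matching

**Problem setup.** We observe $x_1,\dots,x_n$ drawn independently from an unknown distribution $p$, with labels $y_i=g(x_i)$. Each design $x$ has a known set $\mathcal E(x)$ of admissible edits, such as a ball around $x$. Following [1], but with no upper threshold on the improvement, the matched dataset is
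$$\mathcal M=\{(i,j):\ x_j\in\mathcal E(x_i),\ y_j>y_i\}.$$
PropEn minimizes $\sum_{(i,j)\in\mathcal M}\ell(f(x_i),x_j)$ over a model class $\mathcal F$. We take $\mathcal F$ to be any finite class with $\log|\mathcal F|\le D$, where $D\ge1$, for example networks described by $D$ bits. It need not contain a correct model. Performance is measured on a fresh seed $x\sim p$ and compared with the best member of $\mathcal F$.

### 2.1 Follow the gradient with $\sqrt M$ samples

Let $p$ be uniform on an unknown set $S\subset\mathbb R^d$ of volume one. Call $x$ *$h$-regular* if $B(x,h)\subset S$, the gradient $\nabla g(x)$ exists and is nonzero, and
$$|g(x+z)-g(x)-\langle\nabla g(x),z\rangle|\le \|\nabla g(x)\|\,\|z\|^2/h\qquad\text{for all }\|z\|\le h .$$
An instance $(p,g)$ is *$(h,\eta)$-regular* if the remaining points have probability at most $\eta$. This allows jumps and critical points. The landscape has about $M=h^{-d}$ regions on which $g$ is roughly linear.

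Let $u=\nabla g/\|\nabla g\|$, with $u=0$ where this is undefined. The *alignment* of a vector field $v$ is
$$A(v)=\mathbb E_{x\sim p}\langle v(x),u(x)\rangle .$$
Here $\mathcal F$ is a class of unit vector fields, and $v\in\mathcal F$ represents the model $x\mapsto x+\gamma v(x)$ for a fixed step size $\gamma>0$.

**Theorem 1.** Let $n\ge2$ and $0<\varepsilon\le1$. Let $\hat v$ minimize the squared matched reconstruction loss with matching radius $\varepsilon h$. On every $(h,\eta)$-regular instance,
$$\mathbb E A(\hat v)\ \ge\ \max_{v\in\mathcal F}A(v)-K_d\Big(\eta+\varepsilon+\sqrt{\frac Dn}+\varepsilon^{-d/2}\,\frac{\sqrt{DM}}{n}\Big),$$
where $K_d$ depends only on $d$.

See Appendix A.2 for the proof. At fixed accuracy and for $D\le M$, order $\sqrt{DM}=\sqrt D\,h^{-d/2}$ samples suffice.

To compare this with explicit guidance, we use the statistical query model of [3]. A *per-example method at sample size $n$* adaptively chooses $q$ functions $\phi(x,y)\in[0,1]$. For each one it receives $\mu=\mathbb E\phi(x,g(x))$ up to an error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$, the sampling error of $n$ examples. This is the standard model for gradient training on a loss that is averaged over single examples. It places no restriction on the architecture, the loss, or the way the trained networks are combined.

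**Theorem 2.** Fix $d\ge1$ and $0<\eta<1/2$. There is $K=K(d,\eta)$ with the following property. For all $h\le\eta/(4d+3)$ and $1\le D\le M$, there are a class $\mathcal F$ and a random $(h,\eta)$-regular instance, with $p$ uniform on $[0,1]^d$ and $g$ smooth, such that $\max_{\mathcal F}A\ge1-2\eta$ always and:

(a) Every field $\hat v$ with $\|\hat v\|\le1$ computed from $n$ samples satisfies
$$\mathbb EA(\hat v)\le2\eta+Kn^2/(DM).$$

(b) Every predictor $\hat g$ computed from $n$ samples satisfies
$$\mathbb E\|\hat g-g\|_{L^2(p)}^2\ge(1-Kn/M)\,\mathbb E\|g\|_{L^2(p)}^2.$$

(c) For every per-example method there are admissible answers under which its output field $\hat v$, with $\|\hat v\|\le1$, satisfies
$$\mathbb EA(\hat v)\le2\eta+4q\,e^{-M/(Kn)}.$$

See Appendix A.3 for the proof. Part (a) shows that PropEn is sample-optimal up to constants. Now take $\eta$ and $\varepsilon$ small and $\sqrt{DM}\ll n\ll M/\log q$. Then PropEn has alignment close to one, no discriminator does appreciably better than predicting zero, and per-example methods have alignment close to zero. This holds even though $p$ is known exactly.

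**Remark 1.** Part (c) does not cover surrogates that are trained on pairs or that fit individual samples exactly. The proof of (a) shows that, on these instances, such methods can learn the direction only from samples that share a region.

### 2.2 Reweight the matches to improve within the distribution

We now remove uniform sampling and all assumptions on $g$. We work in a finite design space, as for sequences or molecules, and call a design *valid* if it lies in the unknown support $S$ of $p$.

An *editor* is a map $f$ with $f(x)\in\mathcal E(x)\cup\{x\}$. Its success rate is
$$V(f)=\Pr_{x\sim p}\big[f(x)\in S\ \text{ and }\ g(f(x))>g(x)\big],\qquad V^*=\max_{f\in\mathcal F}V(f).$$
This is the analogue of the fraction of designs that bind and beat their seed in the experiments of [1].

We assume that editors in $\mathcal F$ have *multiplicity* at most $C$: each $z$ is the image of at most $C$ designs other than itself. A learner may output any editor, inside or outside $\mathcal F$.

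Call $\lambda(x)=Mp(x)$ the *abundance* of $x$. An instance is *$\kappa$-balanced* if $1\le\lambda(x)\le\kappa$ on $S$. The integer $M$ and the bound $\kappa$ are known.

Besides the $n$ labeled draws, we allow $m\ge n$ independent unlabeled draws. The case without unlabeled data is equivalent to $m=n$ up to constant factors in the sample size, since one can hide half of the labels.

**Order-$r$ matching.** Fix a polynomial $Q(t)=\sum_{k=1}^rc_kt^k$. Let $m_z$ be the number of unlabeled copies of $z$, and write $(m)_k=m(m-1)\cdots(m-k+1)$. We minimize the reweighted objective
$$\sum_{(i,j)\in\mathcal M}w(x_j)\,\mathbf 1\{f(x_i)\ne x_j\},\qquad w(z)=\sum_{k=1}^r c_kM^k\frac{(m_z)_{k-1}}{(m)_{k-1}}. \tag{1}$$
Since $\mathbb Ew(z)=Q(\lambda(z))/p(z)$, the weights undo the over-representation of abundant targets to the extent that $Q\approx1$.

For $\kappa>1$, let $T_r$ be the Chebyshev polynomial of degree $r$, and choose
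$$Q_r(t)=\frac{T_r\big(\frac{\kappa+1}{\kappa-1}\big)-T_r\big(\frac{\kappa+1-2t}{\kappa-1}\big)}{T_r\big(\frac{\kappa+1}{\kappa-1}\big)+1}. \tag{2}$$
For $\kappa=1$, choose $Q_r(t)=t$.

When $r=1$ the weights are constant, so (1) is PropEn with the zero-one loss. When $r=2$ and $\kappa>1$, we get $w(z)\propto1-Mm_z/((\kappa+1)m)$. The rare matches whose target is seen again then receive a large negative weight.

Define
$$N_r=\min\Big\{n,\frac MC\Big\}\cdot\frac nM\cdot\Big(\frac mM\Big)^{r-1},\qquad \alpha_r=\tanh^2\!\big(r\operatorname{artanh}\kappa^{-1/2}\big).$$
We set $\alpha_0=0$, and $\alpha_r=1$ if $\kappa=1$ and $r\ge1$. The quantity $N_r$ is the effective number of matches in which the target is seen $r$ times. In particular, $N_1=n^2/M$ when $C\le M/n$.

**Theorem 3.** Fix $\kappa\ge1$, $\delta>0$ and an integer $r\ge0$. Let $M\to\infty$, and let $n,m,C,D$ depend on $M$, with $n\le m\le M^{1-\delta}$ and $1\le C\le M/2$.

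(a) If $r\ge1$, then for all large $M$, every class $\mathcal F$ and every $\kappa$-balanced instance, order-$r$ matching satisfies
$$\mathbb EV(\hat f)\ \ge\ \alpha_rV^*-K\sqrt{D/N_r},\qquad K=K(\kappa,r,\delta).$$

(b) Suppose that $D\to\infty$ and $N_{r+1}/D\to0$. For every $\alpha\in(\alpha_r,1]$ there is $c>0$ such that, for all large $M$, there are a design space and a class $\mathcal F$ on which every learner has
$$\mathbb EV(\hat f)\le\alpha V^*-c$$
for some $\kappa$-balanced instance. This holds even if the learner is told the label of the fresh seed.

Thus, when $D\to\infty$ and $N_{r+1}\ll D\ll N_r$ (with $N_0=\infty$), the optimal approximation ratio is exactly $\alpha_r$. See Appendices A.4 and A.5 for the proof.

**Remark 2.** The lower bound is not caused by a poor model class. When $m=n$, it holds with metric balls as the sets $\mathcal E(x)$, and with a class containing an editor that succeeds on every improvable seed.

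### 2.3 Allow unbounded imbalance

For fixed $\kappa$ we have $\alpha_r\to1$, so any fixed accuracy is attainable from polynomially fewer than $M$ samples. For fixed $r$ we have $\alpha_r\to0$ as $\kappa\to\infty$, so some control of the abundances is necessary. The next theorem says how much.

Call an instance *$(\beta,H)$-tailed* if $\lambda\ge1$ on $S$ and $\mathbb E_{x\sim p}\exp(\lambda(x)^\beta)\le H$.

**Theorem 4.** Consider classes of multiplicity one.

(a) Let $\beta\ge1/2$. Fix $H$, $\varepsilon>0$, $b\in(0,1)$ and $a\in(\frac{1+b}2,1)$. There are $a'\in[a,1)$ and a polynomial $Q$ such that, with $n=\lceil M^a\rceil$, $m=\lceil M^{a'}\rceil$ and $D\le M^b$, the minimizer of (1) satisfies
$$\mathbb EV(\hat f)\ge V^*-\varepsilon$$
on every $(\beta,H)$-tailed instance, for all large $M$.

(b) Let $0<\beta<1/2$. There are $H$ and $c>0$ such that the following holds for every $a'\in(0,1)$ and all large $M$. For some class of two editors, every learner with $n,m\le M^{a'}$ has
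$$\mathbb EV(\hat f)\le V^*-c$$
on some $(\beta,H)$-tailed instance.

See Appendix A.6 for the proof.

## 3 Consequences for design

**The staircase.** Take $m=n=M^a$, $C=1$ and $D=M^{b+o(1)}\to\infty$, with $0\le b<a<1$. Then $N_r=M^{a-r(1-a)}$. The optimal ratio is therefore $\alpha_r$ with $r=\lfloor(a-b)/(1-a)\rfloor$, whenever the fraction is not an integer. Table 1 lists the case $b=0$.

*Table 1: Largest fraction of $V^*$ that can be guaranteed from $M^a$ samples.*

| Range of $a$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
|---|---|---|---|---|---|
| $\kappa=1$ | 0 | 1 | 1 | 1 | 1 |
| $\kappa=2$ | 0 | 0.500 | 0.889 | 0.980 | 0.997 |
| $\kappa=4$ | 0 | 0.250 | 0.640 | 0.862 | 0.952 |
| $\kappa=9$ | 0 | 0.111 | 0.360 | 0.605 | 0.779 |

**When to reweight.** In the setting of Table 1, unweighted PropEn is optimal among all learners for $1/2<a<2/3$, and it needs to know neither $M$ nor $\kappa$. More data do not improve its ratio $1/\kappa$. In the limit it maximizes $\mathbb E[\lambda(f(x))\mathbf 1\{\text{success}\}]$. It therefore prefers an editor that succeeds just over $1/\kappa$ times as often as the best one, if that editor's outputs are $\kappa$ times as abundant. For $\kappa>1$ and $a>2/3$, reweighting gives a strictly better guarantee.

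**Unlabeled designs.** The weights in (1) use no labels. With enough unlabeled designs, still polynomially fewer than $M$, any label exponent above that of $\sqrt{DM}$ gives near-optimal design. This holds for every fixed $\kappa$, and under the tail condition of Theorem 4(a).

**Noise and multiple properties.** The proofs of Theorems 3(a) and 4(a) use $\mathbf 1\{y_j>y_i\}$ only as a $[0,1]$-valued score of two labeled draws at distinct designs. They therefore also cover noisy labels, an upper threshold on the improvement, and Pareto dominance of several properties. In each case $V$ is the expected score, with score zero for an invalid or unchanged design.

**Limitations.** Our results are worst-case statements about independent samples, and they assume exact minimization over $\mathcal F$. The constants in Theorems 1 and 2 grow quickly with $d$. The exact ratios are asymptotic and assume a known range of abundances. For $m\gg n$, the lower bound uses edit sets that are not symmetric. We report no experiments, and we do not claim that this mechanism accounts for the wet lab results of [1].

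## 4 Related work

Training on pairs of worse and better designs predates PropEn in molecular translation [4], and has since been recast as conditional density estimation [5]. In offline optimization, recent theory relates design quality to gradient error [6], ranking error [7], or accuracy along the optimizer's trajectory [8]. Balkanski, Rubinstein and Singer [9] exhibit functions that can be predicted from samples but not optimized. Theorem 2 gives a separation in the opposite direction, for local improvement. We know of no earlier result that determines the sample complexity of implicit guidance.

The birthday effect is classical in distribution testing [10], and variance terms of order $1/n^2$ from close pairs appear in average derivative estimation [11]. The closest work is that of Zeng, Balakrishnan, Han and Kennedy [12]. With $M$ covariate categories, they show that estimating an average treatment effect needs at least order $M/\log M$ samples in general, while $n\gg\sqrt M$ suffices for homogeneous effects. Theorems 3 and 4 concern the choice of a model from a large class, assume no homogeneity, and describe the range between those two scales. Bias correction by higher-order U-statistics is due to Robins et al. [13]. Feldman and Ghazi [14] separate queries on single examples from queries on tuples.

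Our tools for uneven sampling come from estimating the unseen. Moment bounds for missing species go back to Harris [15], and lower bounds from matched collision statistics to Raskhodnikova et al. [16]. Wu and Yang [17] paired Chebyshev estimators with moment matching, and Ma et al. [18] applied this pairing to off-policy evaluation. We borrow that duality. We add concentration that is uniform over the class of editors, and a parity construction that makes the upper and lower bounds meet at the same $N_r$ with the same ratio. The exponent $1/2$ in Theorem 4 is the classical threshold for determinacy in the Stieltjes moment problem [19].

## 5 Conclusion

Matching halves the exponent of the landscape size in the sample complexity of design, relative to prediction, and in the worst case nothing does better. Uneven sampling reduces what the pairs can deliver by an amount that we computed exactly. Repeated sightings of a target recover the loss step by step, and they can be used by reweighting the matched reconstruction objective.

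## Appendix A. Deferred proofs

The constant $K$ may change from line to line. It depends only on the quantities held fixed in the statement being proved.

### A.1 Two maximal inequalities

**Lemma 1.** Let $P_k$ be the empirical measure of $k$ independent draws from $P$, and let $(\xi_f)_{f\in\mathcal F}$ be real functions.

(i) If $|\xi_f|\le\Xi$ for all $f$, then $\mathbb E\max_f|P_k\xi_f-P\xi_f|\le4\sqrt{D\,P\Xi^2/k}$.

(ii) If $0\le\xi_f\le B$ for all $f$ and $0<t\le1$, then $\mathbb E\max_f\big(|P_k\xi_f-P\xi_f|-tP\xi_f\big)_+\le 2BD/(tk)$.

*Proof.* Note that $\log(1+2|\mathcal F|)\le2D$.

For (i), symmetrization and the sub-Gaussian maximal inequality [20] bound the left side by $2\,\mathbb E\sqrt{2\log(2|\mathcal F|)P_k\Xi^2/k}$. Now apply Jensen's inequality.

For (ii), the inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives $Pe^{\pm t\xi_f/B}\le\exp((\pm t+t^2)P\xi_f/B)$. Hence
$$\mathbb E\exp\Big(\frac{tk}B\big(\pm(P_k\xi_f-P\xi_f)-tP\xi_f\big)\Big)\le1 .$$
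Sum over $f$ and both signs, add $1$ for the positive part, and apply Jensen's inequality. ∎

We also use Hoeffding's splitting device [21]. Suppose a statistic is the average, over random splits of the sample into groups of fixed sizes, of a statistic of those groups. By Jensen's inequality, its expected maximal deviation from its mean is at most that for one fixed split. For a fixed split, the groups are independent.

### A.2 Proof of Theorem 1

Let $\Delta=\varepsilon h$, let $\rho$ be the volume of a ball of radius $\Delta$, and put
$$G(x,z)=\frac{z-x}{\rho\Delta}\,\mathbf 1\{\|z-x\|\le\Delta,\ g(z)>g(x)\}.$$
Since $\|v\|=1$, expanding the square shows that $\hat v$ maximizes
$$U(v)=\frac1{n(n-1)}\sum_{i\ne j}\langle v(x_i),G(x_i,x_j)\rangle .$$

*Bias.* Let $\zeta$ be uniform in the unit ball. At a regular point $x$,
$$\int G(x,z)\,p(dz)=\mathbb E\big[\zeta\,\mathbf 1\{g(x+\Delta\zeta)>g(x)\}\big].$$
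By regularity, the indicator equals $\mathbf 1\{\langle u(x),\zeta\rangle>0\}$ unless $|\langle u(x),\zeta\rangle|\le\varepsilon$. That event has probability at most $K_d\varepsilon$. By symmetry,
$$\mathbb E[\zeta\mathbf 1\{\langle u(x),\zeta\rangle>0\}]=c_du(x),\qquad c_d=\mathbb E(\zeta_1)_+\in(0,1).$$
At every other point, $\|\int G(x,z)p(dz)\|\le1$. Therefore
$$|\mathbb EU(v)-c_dA(v)|\le K_d\varepsilon+2\eta. \tag{3}$$

*Fluctuation.* Split the sample into two groups of size $n_0=\lfloor n/2\rfloor$, with empirical measures $p_0,p_1$. Then $U(v)$ is the average over splits of $\iint\langle v(x),G(x,z)\rangle\,p_0(dx)\,p_1(dz)$.

First condition on $p_1$ and replace $p_0$ by $p$. Lemma 1(i) applies with $\Xi(x)=p_1(B(x,\Delta))/\rho$. Since $p(B(x,\Delta))\le\rho$, we have $\mathbb E\,\Xi(x)^2\le1+1/(n_0\rho)$.

Next replace $p_1$ by $p$. Here the envelope is $\int\|G(x,z)\|p(dx)\le1$. Together,
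$$\mathbb E\max_v|U(v)-\mathbb EU(v)|\le8\sqrt{D/n_0}+4\sqrt{D/\rho}\,/\,n_0. \tag{4}$$

Because $\hat v$ maximizes $U$, its expected regret in $A$ is at most $2/c_d$ times the sum of the bounds in (3) and (4). Finally, $1/\rho\le K_d\,\varepsilon^{-d}M$. ∎

### A.3 Proof of Theorem 2

*Construction.* Put $t=\eta/(4d+3)$ and $k=\lfloor t/h\rfloor$. Divide the cube into $J=k^d\ge(t/2)^dM$ equal cells. Group the cells into $B=\lfloor D\rfloor$ blocks of at most $\lceil J/B\rceil$ cells each, allowing empty blocks. For $\theta\in\{\pm1\}^B$, let $v_\theta=\theta_be_1$ on block $b$. These fields form $\mathcal F$.

Let $\chi$ be smooth, compactly supported in $(0,1)^d$ and equal to $1$ on $[t,1-t]^d$, and extend it periodically. Let $\psi$ be smooth and $1$-periodic, with mean zero and $\psi'=1$ on $[0,1-t]$. Draw $\theta$ uniformly, and draw an independent uniform phase $\omega_s\in[0,1]$ for each cell $s$. On cell $s$ of block $b$, define
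$$g(x)=\chi(kx)\,\psi(\theta_bk\langle x,e_1\rangle+\omega_s).$$

This function is smooth. Suppose that, modulo one, $kx\in[2t,1-2t]^d$ and the argument of $\psi$ lies in $[t,1-2t]$. Since $kh\le t$, the function $g$ is then affine on $B(x,h)$, with gradient $k\theta_be_1$. The remaining points have measure at most $4dt+3t=\eta$.

So the instance is $(h,\eta)$-regular and $A(v_\theta)\ge1-2\eta$. Moreover, every field with $\|v\|\le1$ satisfies
$$A(v)\le2\eta+\int\langle v,v_\theta\rangle\,dp. \tag{5}$$
Note that the law of a single value $g(x)$ does not depend on $\theta$.

*(a)* Condition on the sample locations. If no cell of block $b$ contains two samples, the labels are independent of $\theta_b$. The block then contributes zero in expectation to the integral in (5). The complementary event has probability at most
$$\lceil J/B\rceil\,\frac{n^2}{2J^2}\le \frac{Kn^2}{DM}.$$
Summing over blocks, weighted by their volumes, proves (a).

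*(b)* The cell of $x$ contains no sample with probability at least $1-n/J$. In that case $g(x)$ is independent of the data and has mean zero. The conditional squared error at $x$ is then at least $\mathbb Eg(x)^2$. Integrate over $x$.

*(c)* Fix a query $\phi$. Given $\theta$, its value $\mu$ is an average of $J$ independent $[0,1]$-valued variables, one per cell. Its conditional mean $\mu_0$ does not depend on $\theta$.

Let $\mathrm{kl}$ denote binary relative entropy and put $z=1/(4\sqrt n)$. Hoeffding's inequality [21, Theorem 1] gives $\mathrm{kl}(\mu,\mu_0)\le z^2$ with probability at least $1-2e^{-Jz^2}$. Relative entropy dominates squared Hellinger distance, so on this event both $|\sqrt\mu-\sqrt{\mu_0}|$ and $|\sqrt{1-\mu}-\sqrt{1-\mu_0}|$ are at most $z$. Hence
$$|\mu-\mu_0|\le2z\sqrt{\min\{\mu,1-\mu\}}+z^2\le\max\Big\{\frac1n,\sqrt{\frac{\mu(1-\mu)}n}\Big\},$$
and $\mu_0$ is an admissible answer.

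Answer $\mu_0$ whenever it is admissible, and $\mu$ otherwise. Fix the method's internal randomness, and consider the reference run in which every answer is $\mu_0$. Its queries and output do not depend on the instance, so its integral in (5) has mean zero. The actual run differs from it with probability at most $2qe^{-J/(16n)}$, in which case the integral changes by at most $2$. ∎

### A.4 Concentration of the reweighted objective

Minimizing (1) is the same as maximizing
$$\hat V(f)=\frac1{n(n-1)}\sum_{i\ne j}w(x_j)\,\mathbf 1\{f(x_i)=x_j,\ y_j>y_i\}.$$
Since $\mathbb E(m_z)_{k-1}=(m)_{k-1}p(z)^{k-1}$, the mean of $\hat V(f)$ is
$$V_Q(f)=\sum_xp(x)\,\mathbf 1\{g(f(x))>g(x)\}\,Q(\lambda(f(x))).$$
Invalid outputs contribute nothing, because $Q(0)=0$.

**Lemma 2.** Fix $Q$ of degree at most $r$, and fix $\delta>0$. Suppose that $\lambda\le\Lambda$ with $\Lambda\ge1$, that $2r\le n\le m$, that $\Lambda m\le M^{1-\delta}$, and that $D\le N_r$. Then
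$$\mathbb E\max_{f\in\mathcal F}|\hat V(f)-V_Q(f)|\le K\Lambda^r\sqrt{D/N_r}.$$

*Proof.* By linearity, take $Q(t)=t^k$ with $1\le k\le r$.

Choose two disjoint labeled groups of sizes $n_0=n_1=\lfloor n/2\rfloor$, and $k-1$ disjoint unlabeled groups of sizes $n_2=\dots=n_k=\lfloor m/r\rfloor$. Let $p_0,\dots,p_k$ be their empirical measures. Then $\hat V(f)$ is the average over splits of
$$\Phi^0_f=\sum_xp_0(x)\,\mathbf 1\{g(f(x))>g(x)\}\prod_{l=1}^kMp_l(f(x)).$$
Fix a split. Let $\Phi_f^l$ be the same expression with $p_0,\dots,p_{l-1}$ replaced by $p$. Thus $\Phi_f^{k+1}=V_Q(f)\le\Lambda^k$.

Given the groups after $l$, we can write $\Phi_f^l=p_l\xi_f$ and $\Phi^{l+1}_f=p\xi_f$, for fixed functions with $0\le\xi_f\le B_l$. The bounds are
$$B_0=\prod_{j=1}^kM\|p_j\|_\infty,\qquad B_l=C\Lambda^l\prod_{j=l+1}^kM\|p_j\|_\infty\quad(l\ge1).$$
The second bound holds because the seeds moved to any one target have total probability at most $C\Lambda/M$.

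Within a group, some design occurs at least $s$ times with probability at most
$$\sum_z\frac{(mp(z))^s}{s!}\le\frac{m(m\Lambda/M)^{s-1}}{s!}\le\frac1{s!}\qquad\text{for }s\ge1+1/\delta .$$
Hence $\mathbb E\|p_j\|_\infty\le K/n_j$. Independence of the groups and $n\le m\le M$ now give
$$\frac{\mathbb EB_0}{n_0}\le K\frac{M}{n^2}\Big(\frac Mm\Big)^{r-1},\qquad \frac{\mathbb EB_l}{n_l}\le K\Lambda^r\,\frac Cn\Big(\frac Mm\Big)^{r-1}\quad(l\ge1).$$
Both are at most $K\Lambda^r/N_r$.

For $0<t\le1$, put $Z_l=\max_f(|\Phi_f^l-\Phi_f^{l+1}|-t\Phi_f^{l+1})_+$. Lemma 1(ii) gives $\mathbb EZ_l\le K\Lambda^rD/(tN_r)$. The errors $E_l=\max_f|\Phi_f^l-V_Q(f)|$ satisfy $E_{k+1}=0$ and
$$E_l\le2E_{l+1}+t\Lambda^k+Z_l .$$
Therefore $\mathbb EE_0\le K\Lambda^r(t+D/(tN_r))$. Take $t=\sqrt{D/N_r}$. ∎

### A.5 Proof of Theorem 3

**Lemma 3.** Let $0<t_1<\dots<t_{r+1}$, and put $\ell_i=\prod_{j\ne i}|1-t_i/t_j|^{-1}$ and $Z=\sum_{i\text{ odd}}\ell_i$. Then
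$$\nu_1=\frac1Z\sum_{i\text{ odd}}\ell_i\delta_{t_i},\qquad \nu_0=\frac1Z\Big(\delta_0+\sum_{i\text{ even}}\ell_i\delta_{t_i}\Big)$$
are probability measures with the same moments up to order $r$.

*Proof.* Lagrange interpolation gives $P(0)=\sum_i(-1)^{i-1}\ell_iP(t_i)$ for every polynomial $P$ of degree at most $r$. This says that $\int P\,d\nu_0=\int P\,d\nu_1$. The case $P=1$ gives the normalization of $\nu_0$. ∎

**The extremal polynomial and measures.** Let $\kappa>1$ and $r\ge1$, and write $T=T_r(\frac{\kappa+1}{\kappa-1})$. With $\varphi=\operatorname{artanh}\kappa^{-1/2}$ we have $\cosh2\varphi=\frac{\kappa+1}{\kappa-1}$. Hence $T=\cosh 2r\varphi$ and
$$\frac{T-1}{T+1}=\tanh^2(r\varphi)=\alpha_r .$$
By (2), $Q_r(0)=0$ and $\alpha_r\le Q_r\le1$ on $[1,\kappa]$.

The extrema of $T_r$ give points $1=t_1<\dots<t_{r+1}=\kappa$ with $Q_r(t_i)=1$ for odd $i$ and $Q_r(t_i)=\alpha_r$ for even $i$. Apply Lemma 3 to these points. The identity $\int Q_r\,d\nu_0=\int Q_r\,d\nu_1$ will determine $\nu_0(t>0)$ once the endpoint value is fixed, so we compute that value directly. At $t_1=1$ the argument of the second Chebyshev polynomial in (2) is $1$, so
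$$T_r\Big(\frac{\kappa+1-2t_i}{\kappa-1}\Big)=(-1)^{i-1}.$$
With this indexing the two values above are therefore interchanged: $Q_r(t_i)=\alpha_r$ for odd $i$ and $Q_r(t_i)=1$ for even $i$. Thus $\int Q_r\,d\nu_1=\alpha_r$ and $\int Q_r\,d\nu_0=\nu_0(t>0)$, which gives
$$\nu_1(t>0)=1,\qquad\nu_0(t>0)=\alpha_r. \tag{6}$$
For $r=0$, take $\nu_1=\delta_1$ and $\nu_0=\delta_0$, which also satisfy (6).

**Part (a).** The bounds on $Q_r$ give $\alpha_rV(f)\le V_{Q_r}(f)\le V(f)$ for every $f$. This also holds when $\kappa=1$. Hence
$$V(\hat f)\ge V_{Q_r}(\hat f)\ge\alpha_rV^*-2\max_f|\hat V(f)-V_{Q_r}(f)|.$$
If $D>N_r$, the claim is trivial. Otherwise $n\ge\sqrt M$, and for large $M$ Lemma 2 applies with $\Lambda=\kappa$ and with $\delta/2$ in place of $\delta$.

**Part (b).** There is nothing to prove if $\kappa=1$ and $r\ge1$. Otherwise, fix an integer $L\ge2$ with $\alpha_r+1/L<\alpha$.

*Designs.* A *slot* consists of one target, of abundance $t\in\operatorname{supp}\nu_0\cup\operatorname{supp}\nu_1$, and $k$ padding designs, each of abundance $(W-t)/k$. Its total abundance is $W$, whatever the value of $t$.

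For $r=0$, take $k=W=1$. For $r\ge1$, take $k=\lceil\frac{\kappa+1}{\kappa-1}\rceil$ and $W=\lfloor\kappa k\rfloor\ge k+\kappa$. In both cases all abundances lie in $\{0\}\cup[1,\kappa]$.

A *family* consists of $L$ slots and $C$ seeds of abundance one. Take $J=\lfloor M/(C+LW)\rfloor$ families, and bring the total abundance up to $M$ with filler designs of abundance one. A seed may be edited to any target in its family. No other design has an admissible edit. For large $M$, the seeds have total probability
$$\pi=\frac{JC}M\ge\frac1{2(1+LW)} .$$

*Editors.* Group the families into $B=\lfloor D/\log L\rfloor$ blocks of at most $\lceil J/B\rceil$ families each. For $\theta\in\{1,\dots,L\}^B$, let $f_\theta$ send each seed in block $b$ to target $\theta_b$ of its family. This class has log-size at most $D$ and multiplicity $C$.

*Random instance.* Draw $\theta$ uniformly. Draw independent fair bits $\sigma_s$ for the families and $\tau_{s,i}$ for the slots. Given these, draw the target abundances independently. For family $s$ in block $b$, use
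$$t_{s,i}\sim\nu_e,\qquad e=\sigma_s+\tau_{s,i}+\mathbf 1\{i=\theta_b\}\pmod 2 .$$
Set $g=\sigma_s$ on the seeds of family $s$, $g=1-\tau_{s,i}$ on its $i$-th target, and $g=0$ elsewhere.

An edit to target $i$ succeeds exactly when $\sigma_s=\tau_{s,i}=0$ and $t_{s,i}>0$. By (6), given $\theta$, this has probability $1/4$ if $i=\theta_b$ and $\alpha_r/4$ otherwise. In particular,
$$\mathbb EV^*\ge\pi/4. \tag{7}$$

*What the data reveal.* Record which seed, slot or filler each draw falls in. These locations are independent of all the hidden variables, because slots have fixed total abundance. Condition on them.

Call a slot *exposed* if it receives at least $r+1$ draws, at least one of which is labeled. The data from an unexposed slot have a law that does not depend on $(\sigma_s,\theta)$. There are two cases:

- If no draw is labeled, the data depend only on $t_{s,i}$. The bit $\tau_{s,i}$ makes $e$ a fair bit, whatever $(\sigma_s,\theta)$ is.
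- If there are at most $r$ draws, condition on $\tau_{s,i}$. The probability of each outcome is a polynomial of degree at most $r$ in $t_{s,i}$, so it has the same mean under $\nu_0$ and $\nu_1$.

The law of the data from an exposed slot $i$ depends on $(\sigma_s,\theta)$ only through the parity of $\sigma_s+\mathbf 1\{i=\theta_b\}$. This parity is a fair bit for every $\theta$.

Call a family *revealing* if it has at least two exposed slots, or an exposed slot and a labeled seed. Slots are independent given $(\sigma_s,\theta)$. It follows that the data from a family that is not revealing have a law that does not depend on $\theta$.

A union bound over tuples of distinct draws shows that a slot is exposed with probability at most $\xi=(nW/M)(2mW/M)^r$. The same bound shows that a family is revealing with probability at most
$$L\xi\min\{1,nC/M\}+L^2\xi^2\le K\min\{1,nC/M\}\,\frac nM\Big(\frac mM\Big)^r\le\frac{KN_{r+1}}J .$$
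The last step uses $J\le M/C$.

*Success at a fresh seed.* Fix a seed in family $s$ of block $b$. The block contains at most $J/B$ other families. Except with probability
$$2mLW/M+KN_{r+1}/B=o(1),$$
no slot of $s$ receives a draw and no other family of the block is revealing. This event depends only on the locations.

On this event, $\theta_b$ is uniform given the data and $\sigma_s$, because families are independent given $\theta$. Also, given $(\theta_b,\sigma_s)$, the slot variables of $s$ are independent of the data. The learner therefore chooses slot $\theta_b$ with probability at most $1/L$, even if it knows $\sigma_s$. Summing over seeds,
$$\mathbb EV(\hat f)\le\frac\pi4\Big(\alpha_r+\frac1L\Big)+o(1).$$
Together with (7), this gives
$$\mathbb E[\alpha V^*-V(\hat f)]\ge\frac\pi4\Big(\alpha-\alpha_r-\frac1L\Big)-o(1).$$
The right side is bounded away from zero, and some instance attains at least this average. ∎

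**Proof of Remark 2.** When $m=n$, set every $\tau_{s,i}=0$, and call a slot exposed whenever it receives at least $r+1$ draws. Only the second of the two cases above is needed, and $\xi$ at most doubles. The factors $1/4$ become $1/2$, and the rest of the proof is unchanged.

Now $f_\theta$ succeeds on every seed with $\sigma_s=0$, and all other seeds and targets already have the maximal label. We may therefore take $\mathcal E(x)$ to be the unit ball of the metric that equals $1$ between seeds and targets of the same family (in any combination) and $2$ between all other distinct designs. ∎

### A.6 Proof of Theorem 4

**Part (a).** Since $\lambda\ge1$ on $S$, it suffices to treat $\beta=1/2$.

The functions $s^ke^{-|s|/4}$, $k\ge0$, span a dense subspace of $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-|s|/4}\mu(ds)$ is analytic in a strip, and all its derivatives vanish at zero. Hence $\mu=0$, and density follows from the Hahn–Banach theorem.

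Approximate $e^{-|s|/4}/\max\{1,s^2\}$ uniformly to within $\zeta$, and take the even part. This gives a polynomial $P$ with $|1/t-P(t)|\le\zeta e^{\sqrt t/4}$ for $t\ge1$. Put $Q(t)=tP(t)$, and let $r$ be its degree. Since $t\le32e^{\sqrt t/4}$,
$$|1-Q(t)|\le32\zeta\,e^{\sqrt t/2}\qquad(t\ge1).$$

By the Cauchy–Schwarz inequality and multiplicity one, every $f\in\mathcal F$ satisfies
$$|V(f)-V_Q(f)|\le32\zeta\Big(\sum_xMp(x)^2\Big)^{1/2}\Big(\sum_{z\in S}\frac{e^{\sqrt{\lambda(z)}}}M\Big)^{1/2}\le32\sqrt2\,\zeta H .$$
Here we used $\lambda\le2e^{\sqrt\lambda}$ and $1/M\le p(z)$ on $S$. Choose $\zeta$ so that this bound is at most $\varepsilon/4$.

The tail condition also gives $\lambda\le\Lambda:=\log^2(HM)$. Choose $a'\in[a,1)$ with $(r-1)(1-a')<2a-1-b$. Then $N_r/D$ is at least a positive power of $M$. Lemma 2, with $\delta=(1-a')/2$, gives $\mathbb E\max_f|\hat V(f)-V_Q(f)|=o(1)$. The expected regret is thus at most $\varepsilon/2+o(1)$.

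**Part (b).** We may assume that $n=m=\lfloor M^{a'}\rfloor$. Fix $\gamma\in(2,1/\beta)$, independently of $a'$. Choose $r$ with $(r+1)(1-a')>1$, and apply Lemma 3 with $t_i=i^\gamma$.

*Bounds that do not depend on $r$.* For $y>1$ we have $y^\gamma-1\ge y^{\gamma-2}(y^2-1)$. For $0<y<1$ we have $1-y^\gamma\ge1-y^2$. Euler's product for the sine gives $\prod_{j\ge1,\,j\ne i}|1-i^2/j^2|=1/2$, and the factors with $j>r+1$ are less than one. Each $j\le i/2$ gains a factor of at least $2^{\gamma-2}$, so
$$\ell_i\le2\cdot2^{-(\gamma-2)\lfloor i/2\rfloor}.$$
Recall that $Z\ge1$ and $\gamma\beta<1$. It follows that $Z$, the common mean $\bar t$ of $\nu_0$ and $\nu_1$, and both integrals $\int te^{(3t)^\beta}d\nu_e$ are bounded by constants that depend only on $\beta$ and $\gamma$.

*Random instance.* Take $J=\lfloor M/(2+4\bar t)\rfloor$ families. Each has one seed, with label $0$ and weight $1$, and two targets with label $1$. The only admissible edits take a seed to its own targets. For $i\in\{1,2\}$, editor $f_i$ sends every seed to its $i$-th target.

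Draw $\theta\in\{1,2\}$ uniformly. Independently in each family, draw the weight of target $\theta$ from $\nu_1$ and the weight of the other target from $\nu_0$. Let $p$ be proportional to the weights, and let $W$ be their sum.

By the law of large numbers, $W/M\to1/2$ in probability. When $M/3\le W\le M$, a design of weight $t$ has abundance in $[t,3t]$. Since $W\ge J$, in that case
$$\mathbb E_p\,e^{\lambda^\beta}\le\frac1J\sum_z t_z\,e^{(3t_z)^\beta},$$
where $t_z$ is the weight of $z$. A second use of the law of large numbers bounds the right side, with probability $1-o(1)$, by a constant $H$ that does not depend on $r$. Call the instance *good* if both events occur. Good instances are $(\beta,H)$-tailed.

*Indistinguishability.* Let $\vartheta=12m/M$, and observe each design $z$ an independent $\mathrm{Poisson}(\vartheta t_z)$ number of times. On a good instance the total count has mean at least $4m$, so it is at least $n+m$ with probability $1-o(1)$. Given the total, the observations in random order are independent draws from $p$. The labels are fixed in advance. We can therefore run the learner on the first $n+m$ observations, and regard it as a randomized function of the counts.

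The measures $\nu_0,\nu_1$ have bounded support and equal moments up to order $r$. Expand $e^{-\vartheta t}(\vartheta t)^j/j!$ in $\vartheta$ for $j\le r$, and note that a count above $r$ has probability $O(\vartheta^{r+1})$. This shows that the two mixed Poisson laws are $O(\vartheta^{r+1})$ apart in total variation. The laws of all the counts under $\theta=1$ and $\theta=2$ are therefore $O(J\vartheta^{r+1})=o(1)$ apart.

Fix a family, and replace the counts of its two targets by zero. This changes the data with probability $O(\vartheta)$. Given $\theta$, the modified data are independent of the weights of those targets. On the modified data, the learner chooses target $\theta$ with probability at most $1/2+o(1)$. Otherwise it fails with conditional probability at least $\nu_0(\{0\})=1/Z$.

The expected number of seeds on which the learner fails is thus at least $J(1/(2Z)-o(1))$. This remains true after conditioning on a good instance. The editor $f_\theta$ succeeds on every seed, and on a good instance each seed has probability at least $1/M$. Hence some good instance has
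$$V^*-\mathbb EV(\hat f)\ge\frac1{4Z(1+2\bar t)}-o(1).$$
The first term is bounded below by a positive constant that does not depend on $r$, and hence not on $a'$. ∎
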